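# Guaranteed Confidence for Learned First-Order Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance-based learner can predict by finding a law that holds among its stored cases and keeping the labels of a query that preserve this law. Hüllermeier proved a confidence guarantee for one such law, a bound on label similarity in terms of instance similarity. We prove a guarantee for first-order laws in general, with quantifiers ranging over the stored cases. Suppose that the $n$ cases are independent and identically distributed. Suppose also that the law has a fixed number of variables and $q$ quantifier blocks after an optional leading existential block, and that its quantifier-free part comes from a class of VC dimension $d$. However the law is chosen among those true in the sample, its prediction sets have expected error $O(d\log^q n/n)$. For $d\le n^{1/8}$ and at least $2q$ variables, this rate is optimal for odd $q$, and optimal up to a factor $\log\log n$ for even $q$. We also prove uniform convergence for laws with exceptions, and show that every nontrivial counting quantifier of one or two formulas destroys the guarantee.

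## 1 INTRODUCTION

Instance-based learning (IBL) relies on the principle that similar instances have similar labels. Hüllermeier [12] turned this principle into a method with a guarantee, called credible IBL (CIBL). The method fits a step function $h$ with $m$ steps such that

$$\forall z\,\forall z'\,:\ \sigma_{\mathcal L}(z,z')\ \ge\ h\big(\sigma_{\mathcal X}(z,z')\big) \tag{1}$$

holds among the $n$ stored cases. Here $\sigma_{\mathcal X}$ compares the instances of two cases and $\sigma_{\mathcal L}$ compares their labels. For a query, CIBL returns all labels under which (1) remains true. The correct label is missed with probability at most $2m/(n+1)$.

This result concerns one formalization of the principle, with the similarity measures and the steps fixed in advance. A user will want to learn these from the data. She may also want to impose (1) only on nearest neighbors, or only on cases that have proved reliable for other cases, and to tolerate exceptions. Several such modifications are proposed in [12]. For the one that tolerates outliers, the confidence level rests on a heuristic independence assumption. We therefore ask: *which laws, once found to hold in a sample, can be trusted to hold when the query is added?*

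Classical VC theory [21] does not answer this, because the set of queries that break a law depends on all the stored cases. Generalization bounds for relational learning control the fraction of violating tuples or small fragments [6, 15]. But a violation rate of order $1/n$ among pairs says little about a query that enters $n$ pairs at once. A related amplification of errors led Kuželka et al. [14] to weaken logical inference itself. In the learning of first-order definable concepts [9], quantifiers range over a fixed background structure, so the difficulty does not arise. Guarantees conditional on the sample are known for local rules [1, 7], stable compression schemes [10], and algorithms assumed to be stable [16]. Without assumptions they fail, even for full conformal prediction [3].

We show that being first-order is enough:

- All laws in a first-order family of finite VC dimension that are true in the sample are credible simultaneously (Theorem 1).
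- For laws with exceptions, the observed and the true exception rates are uniformly close (Theorem 2).
- In the worst case, each quantifier block costs one factor $\log n$, up to a single factor $\log\log n$ (Theorem 3).
- No nontrivial counting quantifier of one or two formulas can be added to the language (Theorem 4).

The closest earlier work comes from the logic of random graphs. Shelah [19] observed that a first-order sentence, evaluated on a random subset of a fixed structure, is a circuit of bounded depth. He deduced that the probability of a fixed sentence in a random ordered graph changes by $o(1)$ from $n$ to $n+1$ vertices. Boppana and Spencer [5] extended this to $n/\mathrm{polylog}(n)$ additional vertices. Polylogarithmic stability of one fixed sentence, on average, is thus a known phenomenon; see also [4]. We use Shelah's translation, together with Håstad's multi-switching lemma [11], to treat sentences that are *chosen from the data*, under any distribution and conditionally on the sample.

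Section 2 fixes notation. Section 3 treats laws that hold exactly, and Section 4 laws with exceptions. Section 5 examines the worst case.

## 2 PRELIMINARIES

A case $z=\langle x,\lambda\rangle$ consists of an instance and a label, and $\mathcal Z$ is the space of cases. The memory $\mathcal D$ consists of $n\ge4$ cases. These cases and all queries are drawn independently from an arbitrary distribution $\mu$. Cases may carry independent uniform tags, which make them distinct and break ties.

A *formula* consists of a quantifier prefix followed by a measurable relation $R\subseteq\mathcal Z^r$, its *matrix*. Here $r$ counts all variables, free or bound. A formula is evaluated *in* a finite set of cases by letting the quantifiers range over that set. The matrix may be any function of $r$ cases, so no metric or other structure is assumed.

A *family* has a fixed prefix, and its matrices range over a class of VC dimension at most $d$, where $d\ge1$. To avoid questions of measurability we take this class to be countable, as it is when parameters are rational.

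For $q\ge1$ and $0<\delta<1$ we write

$$w=\lceil r\log_2(2n)\rceil+1,\qquad t=(d+3)w+\lceil\log_2(1/\delta)\rceil,\qquad \kappa=96\,r\,(384\,w)^{q-1}. \tag{2}$$

For fixed $r$ and $q$, we have $t=O(d\log n+\log(1/\delta))$ and $\kappa=O(\log^{q-1}n)$. By Sauer's lemma, the matrices of a family have at most $((2n)^r+1)^d\le2^{wd}$ different restrictions, or *traces*, on any $2n$ cases.

A *$p$-random restriction* treats Boolean variables independently. It leaves each one free with probability $p$, and otherwise fixes it to a uniform bit. A collection of Boolean functions has a *$(T,w)$-tree* if there is a decision tree of depth at most $T$ such that, at each of its leaves, each function is computed by a further decision tree of depth at most $w$.

**Lemma 1** (Håstad [11]; see also [18, Section 3]). *Consider $M$ CNFs of width at most $k$, and let $2^w\ge2M$ and $T\ge1$. After a $p$-random restriction they have a $(T,w)$-tree, except with probability at most $M(24pk)^T$.*

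By negation, the same holds for DNFs. We also use the following *median bound* [13]. A binomial variable with mean $\nu$ is at least $\lfloor\nu\rfloor$ with probability at least $1/2$, and at most $\lceil\nu\rceil$ with probability at least $1/2$.

## 3 CREDIBLE FIRST-ORDER INFERENCE

### 3.1 First-Order Hypotheses

A *hypothesis of depth $q$* is a sentence

$$\varphi\ =\ \exists\bar u\ \forall\bar v_1\,\exists\bar v_2\,\forall\bar v_3\cdots \bar v_q\ :\ R(\bar u,\bar v_1,\dots,\bar v_q), \tag{3}$$

in which the blocks of quantifiers alternate and $\bar u$ may be empty. Every first-order sentence can be put in this form. The constraint (1) has depth one.

If $\varphi$ is true in $\mathcal D$, its *credible label set* for a query $x_0$ is

$$C_\varphi(x_0)=\{\lambda\ :\ \varphi\text{ is true in }\mathcal D\cup\{\langle x_0,\lambda\rangle\}\}.$$

For (1), this is the intersection of label neighborhoods used by CIBL.

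Let $\mathrm{err}_\ell(\varphi,\mathcal D)$ be the probability, given $\mathcal D$, that $\varphi$ becomes false at some point while $\ell$ new cases are added one by one. In particular,

$$\mathrm{err}_1(\varphi,\mathcal D)=\Pr\big(\lambda_{x_0}\notin C_\varphi(x_0)\mid\mathcal D\big).$$

**Theorem 1.** *Consider a family of hypotheses of depth $q$, with $r$ variables and VC dimension at most $d$. For every $\mu$, with probability at least $1-\delta$, every hypothesis $\varphi$ of the family that is true in $\mathcal D$ satisfies*

$$\mathrm{err}_\ell(\varphi,\mathcal D)\ \le\ \frac{6\,\ell\,\kappa\,t}{n}\qquad\text{for all }\ell\ge1.$$

As long as $\varphi$ stays true, so does everything deduced from it and the observed facts. The bound therefore covers joint predictions for $\ell$ queries, and deductions of any length.

### 3.2 Proof of the Guarantee

Fix $N=2n$ cases $z_1,\dots,z_N$. A vector $a\in\{0,1\}^N$ records which of them are present. Let $\chi$ be a formula with $q$ quantifier blocks and $r$ variables. For a tuple $\bar\imath$ of indices assigned to its free variables, let $g_{\bar\imath}(a)$ be the truth value of $\chi(z_{\bar\imath})$ in the set $\{z_j: a_j=1\text{ or }j\in\bar\imath\}$. Note that $g_{\bar\imath}$ does not depend on the coordinates in $\bar\imath$. Put

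$$p=\frac1{96\,r\,(192\,w)^{q-1}},\qquad T=2^{q-1}t,\qquad\text{so that}\quad T/p=\kappa t. \tag{4}$$

The next lemma iterates Lemma 1 in a way that is familiar in circuit complexity [2, 11].

**Lemma 2.** *After a $p$-random restriction, the functions $g_{\bar\imath}$ have a $(T,w)$-tree, except with probability at most $2^{w-t}$.*

*Proof.* We restrict in $q$ independent rounds, with $p_1=1/(96r)$ and $p_j=1/(192w)$ for $j\ge2$. The composition is a $p$-random restriction.

Let $\mathcal F_j$ consist of the functions defined by the innermost $j$ blocks, one for each assignment of indices to the remaining variables. There are at most $M=2^{w-1}$ of them. We show that, unless a round fails, $\mathcal F_j$ has a $(T_j,w)$-tree after round $j$, where $T_j=2^{j-1}t$.

If the innermost block is universal, a function of $\mathcal F_1$ says that no tuple violating $R$ is entirely present. This is a CNF of width at most $r$. An existential block gives a DNF. By Lemma 1, the first round fails with probability at most $M4^{-t}$.

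Now let $j\ge2$, and consider a leaf of the tree for $\mathcal F_{j-1}$. If the next block is universal, a function of $\mathcal F_j$ is a conjunction of conditions "if this tuple is present, then $f=1$", with $f\in\mathcal F_{j-1}$. At the leaf, each $f$ has a decision tree of depth at most $w$. The conjunction is therefore a CNF of width at most $r+w\le2w$. An existential block again gives a DNF.

Apply Lemma 1 with depth $T_{j-1}$ at each of the at most $2^{T_{j-1}}$ leaves, and attach the resulting trees to the restricted old tree. The total depth is at most $T_j$. The round fails with probability at most $2^{T_{j-1}}M4^{-T_{j-1}}=M2^{-T_{j-1}}$.

Since $t\ge2$, the failure probabilities sum to at most $2M2^{-t}=2^{w-t}$. □

We pass from Boolean vectors to memories by a double-sample argument [21]. Draw the following independently:

- cases $z_1,\dots,z_N$ from $\mu$;
- a uniform vector $a\in\{0,1\}^N$;
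- a set $F$ containing each index independently with probability $p$.

Leaving $F$ free and fixing the other coordinates as in $a$ gives a $p$-random restriction. Given this restriction and the cases, the coordinates of $a$ in $F$ are independent uniform bits.

Let $S=\{i:a_i=1\}$. When $|S|=n$, the tuple $\mathcal D=(z_i)_{i\in S}$ is distributed as a memory. Given $S$ and $\mathcal D$, the other $n$ cases are fresh draws from $\mu$, and $F$ retains its distribution.

**Lemma 3.** *Let $\mathcal G$ be an event with $\Pr(\mathcal G^c)\le2^{w(d+1)+1-t}$. Let $\mathcal B$ be a set of memories such that $\Pr(\mathcal G^c\mid S,\mathcal D)\ge1/4$ whenever $|S|=n$ and $\mathcal D\in\mathcal B$. Then $\mu^n(\mathcal B)\le\delta$.*

*Proof.* We have $\Pr(|S|=n)\ge1/(2\sqrt n)$. Hence $\mu^n(\mathcal B)\le8\sqrt n\,\Pr(\mathcal G^c)\le16\sqrt n\,2^{-2w}\delta$. This is at most $\delta$ because $2^w\ge4n$. □

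*Proof of Theorem 1.* Let $\chi(\bar u)$ be (3) without its leading existential block. Let $\mathcal G$ be the event that the tree of Lemma 2 exists for every matrix of the family. A union bound over traces gives $\Pr(\mathcal G^c)\le2^{wd}2^{w-t}$.

Suppose that $\mathcal G$ occurs and that $\varphi$ is true in $\mathcal D$, with witnesses $\bar\imath$ in $S$. The value $g_{\bar\imath}(a)=1$ is determined by the restriction together with at most $T+w\le2T$ coordinates in $F$. Adding cases from $F\setminus S$ that avoid these coordinates leaves $\varphi$ true. Thus, among disjoint batches of cases from $F\setminus S$, at most $2T$ can falsify $\varphi$ when added to $\mathcal D$.

Let $\mathcal B$ be the set of memories for which the theorem's conclusion fails. Fix $S$ and $\mathcal D\in\mathcal B$. Choose a true $\varphi$ and an $\ell$ with $\mathrm{err}_\ell(\varphi,\mathcal D)>6\ell T/(np)$. Since probabilities are at most one, $np/\ell>6$, and so $\lfloor np/\ell\rfloor\ge np/(2\ell)$.

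With probability at least $1/2$, the set $F\setminus S$ has at least $\lfloor np\rfloor$ elements. We then form $\lfloor np/\ell\rfloor$ disjoint batches of size $\ell$, in the order of the indices. The number of batches that falsify $\varphi$ is binomial with mean greater than $3T$. By the median bound, it is at least $3T$ with probability at least $1/2$. In that case $\mathcal G$ fails, so Lemma 3 applies. □

### 3.3 Practical Issues

*Learned similarity.* Let instances lie in $\mathbb R^s$, and let $\sigma_{\mathcal X}$ be a fixed strictly decreasing function of a weighted Euclidean distance. Regard the weights, the cut points of $h$ and the levels of $h$ as parameters. With the cut points expressed as squared distances, the matrix of (1) depends on the signs of fewer than $2m$ affine functions of the parameters. Hence $d=O((s+m)\log(m+1))$ by [8]. All parameters may be fitted to $\mathcal D$, and the error is $O((d\log n+\log(1/\delta))/n)$. When only the levels are fitted, the bound of [12] on the expected error is sharper.

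*Nearest neighbors.* Requiring (1) only for the $k$ nearest neighbors gives a hypothesis of depth two. It says that, for all $z$ and $z'$, either the inequality holds or there exist $k$ other cases closer to $z$ than $z'$ is.

*Competent cases.* Call a case competent if it satisfies the inequality with all cases within a given similarity. The statement that every case satisfies the inequality with the nearest other competent case has depth three.

*Precision.* Theorem 1 holds for all true hypotheses at once. One may therefore select among them by any criterion computed from $\mathcal D$, for instance the average size of the credible sets. No cases need to be held out.

## 4 PROBABILISTIC HYPOTHESES

A single outlier can make a useful hypothesis false. To allow exceptions, consider a formula $\psi(v)$ with one free variable and $q\ge1$ quantifier blocks, the first of either kind. It predicts the set

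$$C_\psi(x_0)=\{\lambda\ :\ \psi(\langle x_0,\lambda\rangle)\text{ is true in }\mathcal D\cup\{\langle x_0,\lambda\rangle\}\}.$$

Let $e(\psi)=\Pr(\lambda_{x_0}\notin C_\psi(x_0)\mid\mathcal D)$. Let $\hat e(\psi)$ be the fraction of stored cases $z$ for which $\psi(z)$ is false in $\mathcal D$. This is the leave-one-out error with the matrix held fixed.

**Theorem 2.** *Consider a family of such formulas, with $q$ blocks, $r$ variables and VC dimension at most $d$. For every $\mu$, with probability at least $1-\delta$, every $\psi$ in the family satisfies*

$$\Big|\sqrt{e(\psi)}-\sqrt{\hat e(\psi)}\Big|\ \le\ 5\sqrt{\varepsilon},\qquad\text{where}\quad\varepsilon=\frac{\kappa\,w\,t}{n}.$$

In particular, $e\le\hat e+10\sqrt{\hat e\,\varepsilon}+25\varepsilon$.

The theorem covers prediction from the $k$ nearest neighbors with any step function $h$ of $m$ steps, including one fitted from empirical quantiles as in [12]. The observed coverage is thus guaranteed, up to the stated margin, without an independence assumption on the neighbors.

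It also covers the local profiles of [12], where every stored case has its own step function. For these, $\psi(v)$ says that for every $z\ne v$ with $\sigma_{\mathcal L}(z,v)<1$, there is a $z'\ne v$ such that $\sigma_{\mathcal X}(z,z')$ and $\sigma_{\mathcal X}(z,v)$ lie in the same step and $\sigma_{\mathcal L}(z,z')\le\sigma_{\mathcal L}(z,v)$. Although $mn$ levels are fitted, this is a single formula with $q=2$ and $r=3$.

The proof needs a concentration inequality. Its use of a random order follows the satisfiability coding lemma of Paturi, Pudlák and Zane [17].

**Lemma 4.** *Let $s_1,s_2,\dots$ be finitely many independent uniform signs. Let each $f_i(s)\in\{0,1\}$ be computed by a decision tree of depth at most $w$ that does not query $s_i$. Then, for all real $\theta$,*

$$\mathbb E\exp\Big(\theta\sum_is_if_i-\theta^2w\sum_if_i\Big)\le1.$$

*Proof.* Let $D_i$ be the number of queries made by the $i$-th tree on $s$. Fix an order of the indices. Set $X_i=(1+D_i)f_i$ if all these queries precede $i$, and $X_i=0$ otherwise.

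Then $X_i$ is determined by the signs preceding $i$: run the tree, and return zero if it asks for a later sign. Since $\cosh y\le e^{y^2/2}$, successive conditioning gives

$$\mathbb E\exp\sum_i\big(\theta s_iX_i-\theta^2X_i^2/2\big)\le1.$$

Now fix $s$ and choose the order uniformly. All $D_i$ queries precede $i$ with probability $1/(1+D_i)$. Thus $X_i$ has mean $f_i$, and $X_i^2$ has mean $(1+D_i)f_i\le2wf_i$. Averaging over orders and applying Jensen's inequality proves the claim. □

*Proof of Theorem 2.* Use the construction of Section 3.2 with $\chi=\psi$. Put $f_i=1-g_i$ and

$$U=\sum_{i\in F\cap S}f_i(a),\qquad V=\sum_{i\in F\setminus S}f_i(a).$$

Let $\mathcal G$ be the event that, for all $\psi$ and all $\eta\in\{1,\frac12,\dots,2^{1-w}\}$,

$$|U-V|\le\eta(U+V)+2wT/\eta. \tag{5}$$

Fix the cases, a trace, and a restriction for which the tree of Lemma 2 exists. Condition also on the leaf reached by $a$, and let $H$ be the set of at most $T$ coordinates queried on the way.

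The signs $s_i=2a_i-1$, for $i\in F\setminus H$, are independent and uniform. Since $f_i$ does not depend on $a_i$, Lemma 4 applies to them. Take $\theta=\pm\eta/w$ and use Markov's inequality. Except with probability $2e^{-t}$,

$$\Big|\sum_{i\in F\setminus H}s_if_i\Big|\le\eta(U+V)+wt/\eta.$$

The indices in $H$ contribute at most $T$ to $|U-V|$, so (5) follows. Consequently,

$$\Pr(\mathcal G^c)\le2^{wd}\big(2^{w-t}+2we^{-t}\big)\le2^{w(d+1)+1-t}.$$

Let $\mathcal B$ be the set of memories for which some $\psi$ and some $\eta$ as above violate

$$|e-\hat e|\le\eta(e+\hat e)+4\varepsilon/\eta. \tag{6}$$

Fix $S$, a memory $\mathcal D\in\mathcal B$, and such $\psi$ and $\eta$. Then $U$ and $V$ are independent binomial variables with means $np\hat e$ and $npe$.

Suppose that $e\ge\hat e$; the other case is symmetric. With probability at least $1/4$, both $V\ge npe-1$ and $U\le np\hat e+1$. Since $np\varepsilon=wT$, we then have

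$$(1-\eta)V-(1+\eta)U>4wT/\eta-2\ge2wT/\eta,$$

which contradicts (5). By Lemma 3, (6) holds for all $\psi$ and $\eta$ with probability at least $1-\delta$.

It remains to choose $\eta$. Write $y=e+\hat e$. If $y\le4\varepsilon$, then $|e-\hat e|\le y\le2\sqrt{\varepsilon y}$. Otherwise $\eta^*=2\sqrt{\varepsilon/y}$ lies in $[2^{-w},1]$, because $\varepsilon\ge1/n$. Some admissible $\eta$ then lies in $[\eta^*,2\eta^*]$, and (6) gives $|e-\hat e|\le5\sqrt{\varepsilon y}$. The theorem follows from $\sqrt y\le\sqrt e+\sqrt{\hat e}$. □

## 5 WORST-CASE RESULTS

Let $W_{q,r}(n,d)$ be the supremum of

$$\mathbb E\,\sup\{\mathrm{err}_1(\varphi,\mathcal D):\ \varphi\text{ belongs to the family and is true in }\mathcal D\},$$

taken over all distributions and all families of depth $q$ with $r$ variables and VC dimension at most $d$. We set $\sup\emptyset=0$.

**Theorem 3.** *Fix $q\ge1$ and $r\ge2q$. As $n\to\infty$, uniformly for $1\le d\le n^{1/8}$,*

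$$W_{q,r}(n,d)=\Theta\Big(\frac{d\log^qn}{n}\Big)\ \text{ for odd }q,\qquad W_{2,r}(n,d)=\Theta\Big(\frac{d\log^2n}{n\log\log n}\Big).$$

*For even $q\ge4$, $W_{q,r}(n,d)$ is $O(d\log^qn/n)$ and $\Omega(d\log^qn/(n\log\log n))$.*

Theorem 1 with $\delta=1/n$ gives $O(d\log^qn/n)$ for every $q$. We prove the lower bounds in Section 5.1, and the sharper upper bound for $q=2$ in Section 5.2.

### 5.1 Artificial Data

The construction uses alternating trees of the kind introduced by Sipser [20]. Throughout, $n$ is large.

Let $B=\lfloor n^{1/(8(q+6))}\rfloor$. Let $\pi\in(0,1)$ solve $\pi=(1-\pi)^B$, and put $\theta=\ln(1/\pi)=-B\ln(1-\pi)$. Then

$$B\pi\le\theta\le B\pi/(1-\pi). \tag{7}$$

It follows that $\theta\sim\ln B=\Theta(\log n)$ and $\pi\ge1/B$. Let $j^*$ be the largest odd number not exceeding $q$.

*The distribution.* Take a forest with roots at level $j^*$. A node at level $j\ge2$ has $B$ children at level $j-1$. Each node at level one owns a *cell*, a nonatomic set of mass $\theta/n$, whose points are its children. The cells are disjoint. The nodes are atoms of $\mu$ and share the remaining mass equally.

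The roots form $d$ groups, and each group is partitioned into $B^5$ *candidates*. A candidate is a single root if $q$ is odd, and a set of $K=\lceil1/\pi\rceil\le B$ roots if $q$ is even. There are at most $dB^{q+6}\le n^{1/4}$ nodes. The cells therefore have total mass $u\le\theta n^{-3/4}$.

*The hypotheses.* Sampled points of cells are called *active*. A node is active if it has no active child. When all nodes are present, activity at level $j$ is expressed by

$$A_0(y)=\text{true},\qquad A_j(x)=\forall y\,\big(y\text{ is a child of }x\to\neg A_{j-1}(y)\big).$$

Let $I$ be a union of at most $d$ candidates. For odd $q$, let $\varphi_I=\forall x\,(x\in I\to A_q(x))$. For even $q$, let $\varphi_I$ say that no root in $I$ has exactly one active child:

$$\forall x\,\forall y\,\Big[x\in I\wedge y\text{ is a child of }x\wedge A_{q-2}(y)\ \to\ \exists y'\big(y'\ne y\wedge y'\text{ is a child of }x\wedge A_{q-2}(y')\big)\Big].$$

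In both cases the prenex form has depth $q$ and at most $2q$ variables, and we pad it to $r$ variables. Its matrix is $x\in I\to R_0$, with $R_0$ fixed. In a shattered set of tuples, the values of $x$ must lie in distinct candidates, and some $I$ must contain them all. The VC dimension is therefore at most $d$.

*Choosing a hypothesis.* Assume for the moment that all nodes are present, and that the numbers of points in the cells are independent Poisson variables with mean $\theta$. Every node is then active with probability $\pi$. By (7), it has exactly one active child with probability at most $2\theta\pi$.

For odd $q$, put $L=1$ and call a candidate *good* if its root is active. For even $q$, put $L=\lfloor\theta/\ln\theta\rfloor$ and call a candidate good if exactly $L$ of its roots are active and each of the others has at least two active children. In the even case this has probability at least

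$$\binom KL\pi^L(1-3\theta\pi)^K\ \ge\ L^{-L}e^{-4\theta}\ \ge\ e^{-5\theta}\ \ge\ B^{-5}.$$

In the odd case the probability is $\pi\ge B^{-5}$. Hence each group contains a good candidate with probability at least $1/2$.

Let $I$ be the union of the first good candidates of those groups that have one. Then $\varphi_I$ is true.

*Its error.* Call an empty cell *critical* for an active root if adding a point to the cell makes that root inactive. An added point affects only one child of the root, or is itself a new child if $j^*=1$. The root then has exactly one active child. A query in a critical cell of a root in $I$ therefore falsifies $\varphi_I$.

Suppose that cells are empty independently with probability $y$, and let $P_j(y)$ be the probability that a node at level $j$ is active. Then $P_1(y)=y$ and $P_{j+1}=(1-P_j)^B$.

Since $j^*$ is odd, the activity of a root is an increasing function of the indicators of emptiness. By the Margulis–Russo formula, the expected number of its critical cells is $yP_{j^*}'(y)$, where an inactive root counts as having none. At $y=\pi$, the expected number given that the root is active is thus

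$$P_{j^*}'(\pi)=\Big(\frac{B\pi}{1-\pi}\Big)^{j^*-1}\ge\theta^{\,j^*-1}.$$

The choice of $I$ depends only on whether each root has zero, one or more active children. Given this information, the tree below an active root is distributed as a tree conditioned on its root being active. Let $Y$ be the total mass of the critical cells of the roots in $I$. Then

$$\mathbb EY\ \ge\ \frac d2\cdot L\cdot\frac{\theta^{\,j^*}}n,$$

which has the order claimed in Theorem 3.

Finally, we remove the two assumptions. The number of stored cases in cells is binomial with parameters $n$ and $u$. By Le Cam's inequality, the cell counts are within total variation distance $nu^2$ of the Poisson model. Some node is missing with probability at most $n^{1/4}\exp(-n^{3/4}/2)$. Since $0\le Y\le u$, these two effects change the bound by $O(\theta^3n^{-5/4})=o(1/n)$. □

### 5.2 Hypotheses of Depth Two

Let $\varphi=\exists\bar u\,\forall\bar v\,\exists\bar y\,R$. We apply Section 3.2 to the one-block formula $\chi(\bar u,\bar v)=\exists\bar y\,R$, so that $p=1/(96r)$ and $T=t$. The resulting functions $g_{\bar\imath,\bar\jmath}$ are increasing in $a$. Put $s=\lceil t/\log_2\log_2n\rceil$.

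Fix the cases, a trace, a restriction for which the tree exists, a leaf with queried set $H$, and witnesses $\bar\imath$. We work in the cube with coordinates $F\setminus H$, and regard the indices in $\bar\imath$ as always present.

A tuple $\bar\jmath$ is *violated* at $a$ if it is present and $g_{\bar\imath,\bar\jmath}(a)=0$. Call $a$ *fragile* if no tuple is violated at $a$, but at least $12ws$ of its zero coordinates produce a violated tuple when switched to one individually. We claim that the fraction of fragile points in the cube is at most

$$(r/w)^s\le(\log_2n)^{-s}\le2^{-t}. \tag{8}$$

Let $a$ be fragile, and fix $12ws$ such coordinates. For each of them, say $i$, choose a tuple $\bar\jmath(i)$ that is violated after switching $i$. By monotonicity this tuple contains $i$, since it would otherwise be violated at $a$. Let $Q_i$ be the set of at most $w$ coordinates that its decision tree queries after the switch.

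Join distinct $i$ and $i'$ by an edge if $i'\in Q_i$ or $i\in Q_{i'}$. The average degree is at most $2w$, so at least $6ws$ vertices have degree at most $4w$. When $s$ pairwise nonadjacent vertices are chosen successively among these, there are at least $ws$ options at every step. Hence there are at least $(ws)^s/s!\ge w^s$ independent sets $E$ of size $s$.

Switch all the coordinates of such a set $E$, and call the result $a'$. For $i\in E$, the tuple $\bar\jmath(i)$ is still violated at $a'$, because its tree follows the same path. It meets $E$ only in $i$. By monotonicity, every tuple violated at $a'$ meets $E$. Thus $E$ is a minimal hitting set for the tuples violated at $a'$.

A family of sets of size at most $r$ has at most $r^s$ minimal hitting sets of size $s$. Indeed, each one is obtained by repeatedly choosing an element of the first set not yet hit. So each $a'$ arises from at most $r^s$ pairs $(a,E)$, and double counting proves (8).

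Let $\mathcal G$ be the event that, for every trace, the tree exists and $a$ is not fragile for any $\bar\imath$. There are at most $2^w$ choices of $\bar\imath$, so $\Pr(\mathcal G^c)\le2^{w(d+1)+1-t}$.

On $\mathcal G$, a hypothesis true in $\mathcal D$ is falsified by fewer than $12ws+t$ individual cases of $F\setminus S$. Given $S$ and $\mathcal D$, the number of such cases is binomial with mean $np\,\mathrm{err}_1(\varphi,\mathcal D)$. By the median bound and Lemma 3, with probability at least $1-\delta$ all true hypotheses satisfy

$$\mathrm{err}_1(\varphi,\mathcal D)\le\frac{96\,r\,(12ws+t)}n.$$

Taking $\delta=1/n$ completes the proof of Theorem 3. □

### 5.3 Counting Quantifiers

It is natural to ask whether hypotheses may also use quantifiers such as "most" or "at least 95 percent".

A set $Q\subseteq\mathbb N_0^2$ defines a *counting quantifier*: $Qy\,(\chi_1,\chi_2)$ holds if the numbers of cases satisfying $\chi_1(y)$ and $\chi_2(y)$ form a pair in $Q$. Quantifiers of one formula are a special case. Write $Q(a,b)$ for the indicator of $Q$.

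Call $Q$ *trivial* if, for some $K$, the value $Q(a,b)$ depends only on $\min(a,K)$ and $\min(b,K)$. On distinct cases, a trivial quantifier is first-order definable, so Theorem 1 covers it.

**Theorem 4.** *Let $Q$ be nontrivial, and let $\mu$ be uniform on $\mathcal Z=[0,1]$. There is a single sentence, built from $<$, the first-order operations and $Q$, such that for infinitely many $n$ it is almost surely true in $\mathcal D$ and has $\mathrm{err}_1=1$.*

*Proof.* Almost surely the cases are distinct, and then the truth of such a sentence depends only on their number $n$. If the theorem fails, every sentence is therefore either eventually true or eventually false. Assume this.

Since $Q$ is nontrivial, we may suppose, after exchanging its arguments if necessary, that $Q(a,b)\ne Q(a-1,b)$ for pairs with arbitrarily large $a$. Let $c(n)$ be the largest $a\in\{1,\dots,n\}$ with $Q(a,n-a)\ne Q(a-1,n-a)$, if there is one. The function $c$ is unbounded.

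The case of rank $c(n)$ is definable. It is the largest $v$ for which exactly one of $Qy\,(y\le v,\,y>v)$ and $Qy\,(y<v,\,y>v)$ holds. The case of rank $c(n-1)$ is defined in the same way after ignoring the largest case.

The sentence "$c(n)$ exists" is true infinitely often, and hence eventually. Since $c$ is unbounded, the same holds for "$c(n)>c(n-1)$". The nonnegative integer $n-c(n)$ is then eventually nonincreasing, so it eventually equals a constant $b$.

It follows that $Q(n-b,b)\ne Q(n-1-b,b)$ for all large $n$. But $Q(n-b,b)$ is expressed by a sentence, because being among the $b$ largest cases is a first-order property. This sentence alternates forever, a contradiction. □

Theorem 4 does not conflict with the use of quantiles in Section 4. There, counting serves only to select a matrix, and the selection may be arbitrary.

## 6 CONCLUDING REMARKS

The guarantee behind CIBL extends well beyond the constraint (1). For independent and identically distributed cases, it holds, up to logarithmic factors, for every first-order family whose matrices have finite VC dimension. The hypothesis may be learned from the same cases that it is then applied to, and it may have exceptions. The number of quantifier blocks determines the power of the logarithm, and no nontrivial counting quantifier of one or two formulas can be admitted.

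Several limitations remain. Our constants are large, so the bounds describe rates and will not be numerically useful for small memories. For a fixed nearest neighbor classifier, the specialized bound of [1] has a better rate than Theorem 2. We have not addressed the cost of finding a good hypothesis. Finally, we have not closed the gap of $\log\log n$ for even $q\ge4$, and we do not know the optimal power of the logarithm in Theorem 2.
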